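\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Col}{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{A short proof of no-regret distributed learning in subnetwork zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit distributed mirror descent in a zero-sum game between two time-varying subnetworks. Huang, Lei, Hong, Shanbhag and Chen proved a regret bound for this algorithm, and showed that it converges to the Nash equilibrium when the cost is strictly convex-concave. Their analysis rests on a geometric mixing estimate for products of doubly stochastic matrices. We give a self-contained proof of both theorems that needs no mixing rate. The disagreement among agents is controlled by the triangle inequality and one telescoping sum, and both theorems then follow from the same one-round inequality. The proof also lowers the network constant in the regret bound from order $n^3B/\eta$ to $n(n-1)B/\eta$, where $n$ is the number of agents, $B$ is the connectivity period and $\eta$ bounds the positive weights from below.
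\end{abstract}

\section{INTRODUCTION}
In a subnetwork zero-sum game, each of the two players is a network of agents, and each agent knows only one summand of its player's cost. Distributed methods for finding a Nash equilibrium (NE) of such a game were given in \cite{GC} in continuous time and in \cite{Lou} for switching graphs. Huang, Lei, Hong, Shanbhag and Chen \cite{H} studied the problem as one of learning. Their main result is an explicit regret bound for distributed mirror descent \cite[Theorem 1]{H}. It is accompanied by convergence of the iterates in the strictly convex-concave case \cite[Theorem 2]{H}.

The proof in \cite{H} has three stages. It first quotes an entrywise geometric estimate for products of the weight matrices. This estimate is derived in \cite{NOOT2} from a theorem on the contraction of the sample variance \cite{NOOT1}. The proof then bounds, at every time, the distance of each local estimate from the network mean. Finally, it transfers the costs to the mean and back, and sums the errors. The later stochastic extension \cite{HLH} relies on the same estimate. For fixed graphs, the usual analysis follows this plan with a spectral gap supplying the rate; see \cite{SJ,Doan} and the recent monograph \cite{YPS}.

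However, regret depends only on the \emph{sum} of the disagreement over time, and this sum is easier to bound than its individual terms. We bound it with the sum of pairwise distances as a potential. Brossard and Leuridan \cite[Theorem 8]{BL} used this potential, for scalar states, to show that products of doubly stochastic matrices with diagonals bounded away from zero have finite variation. Inequality \eqref{drop} below is a variant of their dissipation inequality. Summing edge lengths over all times is also the idea of Chazelle's total $s$-energy \cite{Ch}. The contributions of this paper are the following.
\begin{itemize}
\item We combine this potential with a path in the time-expanded communication graph. This bounds the total disagreement in a few lines and in any norm (Lemma \ref{lem:avg}). It replaces the variance contraction theorem and the entrywise mixing estimate.
\item We prove one inequality that holds on the whole convex hull of the agents' states (Lemma \ref{lem:round}), so the network mean is never introduced. It yields both theorems of \cite{H}, where they have separate derivations. The convergence theorem needs no separate proof of consensus.
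\item The resulting regret bound implies that of \cite{H} term by term for every horizon, and its network constant is smaller by a factor of order $n$. Two misprints in the original statement are corrected in Remark \ref{rem:misprint}.
\end{itemize}

Section II recalls the game and the algorithm. Section III proves the regret bound, Section IV proves convergence, and Section V concludes. The proofs quote no outside result beyond elementary convexity and compactness. Numbered references to \cite{H} are to its arXiv version.

\noindent{\bf Notations}. We write $\|\cdot\|$ for an arbitrary norm and $\|\cdot\|_*$ for its dual. For a tuple of vectors $\mathbf y=(y_1,\dots,y_n)$, let $\diam\mathbf y=\max_{i,j}\|y_i-y_j\|$. This quantity is subadditive in $\mathbf y$ and equals the diameter of the convex hull of the $y_i$. For a matrix $W=[w_{ij}]$, the tuple $W\mathbf y$ has entries $\sum_jw_{ij}y_j$. The graph of $W$ has an arc from $j$ to $i$ when $w_{ij}>0$.

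\section{PROBLEM FORMULATION AND ALGORITHM}
This section sets out the model of \cite{H}. Throughout, $l\in\{1,2\}$.

\subsection{Problem Formulation}
Subnetwork $\Sigma_l$ has agents $\mathcal V_l=\{1,\dots,n_l\}$ and a nonempty action set $\mathcal X_l\subset\mathbb R^{m_l}$. Agent $i\in\mathcal V_l$ holds a cost $f_{l,i}$ on $\mathcal X=\mathcal X_1\times\mathcal X_2$. The game is zero-sum in the sense that
\[
U\triangleq\frac1{n_1}\sum_{i=1}^{n_1}f_{1,i}=-\frac1{n_2}\sum_{i=1}^{n_2}f_{2,i}.
\]

\begin{Def}
A profile $x^*\in\mathcal X$ is a NE if $x_1^*$ minimizes $U(\cdot,x_2^*)$ and $x_2^*$ maximizes $U(x_1^*,\cdot)$. Equivalently, $U(x_1^*,z_2)\le U(z_1,x_2^*)$ for all $z\in\mathcal X$.
\end{Def}

\begin{assumption}\label{a1}
Each $\mathcal X_l$ is compact and convex. Each $f_{l,i}$ is convex and $L_{l,1}$-Lipschitz in $x_l$, and concave and $L_{l,2}$-Lipschitz in $x_{3-l}$.
\end{assumption}

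At time $t\ge0$, an agent $i\in\mathcal V_l$ gives weights $w_{l,ij}(t)$ to the agents of its own subnetwork and weights $w_{12,ij}(t)$ to its opponents.

\begin{assumption}\label{a2}
The matrices $W_l(t)=[w_{l,ij}(t)]$ are doubly stochastic with positive diagonals, and their positive entries are at least $\eta\in(0,1)$. The union of their graphs over any $B_l$ consecutive times is strongly connected. For each $i\in\mathcal V_l$, the weights $w_{12,ij}(t)$, $j\in\mathcal V_{3-l}$, are nonnegative and sum to one.
\end{assumption}

Agent $i\in\mathcal V_l$ keeps a state $x_{l,i}(t)\in\mathcal X_l$ and forms the averages
\begin{equation}\label{avg}
v_{l,i}(t)=\sum_{j\in\mathcal V_l}w_{l,ij}(t)x_{l,j}(t),\qquad
u_{3-l,i}(t)=\sum_{j\in\mathcal V_{3-l}}w_{12,ij}(t)x_{3-l,j}(t).
\end{equation}
The regret associated with agent $i\in\mathcal V_1$ is
\begin{equation}\label{regret}
R_1^{(i)}(T)=\sum_{t=1}^TU(x_{1,i}(t),u_{2,i}(t))-\min_{x_1\in\mathcal X_1}\sum_{t=1}^TU(x_1,u_{2,i}(t)).
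\end{equation}
The definition and the results for $\Sigma_2$ are symmetric.

\subsection{Distributed Mirror Descent}
Let $\psi_l$ be continuously differentiable and $\sigma_l$-strongly convex on $\mathcal X_l$. Its Bregman divergence is then continuous and satisfies
\begin{equation}\label{breg}
D_{\psi_l}(x,y)\triangleq\psi_l(x)-\psi_l(y)-\langle\nabla\psi_l(y),x-y\rangle\ge\frac{\sigma_l}2\|x-y\|^2.
\end{equation}

\begin{alg}\label{alg}
Fix initial states $x_{l,i}(0)\in\mathcal X_l$ and positive non-increasing step-sizes $\alpha(t)$. At time $t\ge0$, every agent computes \eqref{avg} and takes a subgradient in its own variable,
\[
g_{1,i}(t)\in\partial_1f_{1,i}(v_{1,i}(t),u_{2,i}(t)),\qquad g_{2,i}(t)\in\partial_2f_{2,i}(u_{1,i}(t),v_{2,i}(t)),
\]
with $\|g_{l,i}(t)\|_*\le L_{l,1}$. It then sets
\[
x_{l,i}(t+1)=\arg\min_{x\in\mathcal X_l}\big\{\alpha(t)\langle g_{l,i}(t),x\rangle+D_{\psi_l}(x,v_{l,i}(t))\big\}.
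\]
\end{alg}

\begin{assumption}\label{a3}
For every $x\in\mathcal X_l$, the function $D_{\psi_l}(x,\cdot)$ is convex.
\end{assumption}

\begin{remark}\label{rem:conv}
These are the hypotheses used in \cite{H}. The subgradient bound is inequality (9) there. It is automatic at interior points, and at boundary points it is a rule for choosing the subgradient. The positive diagonal, which says that every agent is its own neighbor, is implicit in \cite{H}. It is a hypothesis of the mixing estimate quoted there, and the regret bound fails without it (see the Appendix).
\end{remark}

\section{REGRET ANALYSIS}
We first bound the total disagreement and the loss in one round, and then sum over the rounds. Put
\[
\mathbf x_l(t)=(x_{l,i}(t))_{i\in\mathcal V_l},\qquad d_l(t)=\diam\mathbf x_l(t),\qquad
\kappa_l=\frac{n_l(n_l-1)B_l}{\eta},\qquad\tau_l=\min\{T,\kappa_l\}.
\]

\subsection{Preliminary Analysis}
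The first lemma concerns pure averaging and is the key step.

\begin{lem}\label{lem:avg}
Let Assumption \ref{a2} hold, and let $\mathbf y(t+1)=W_l(t)\mathbf y(t)$ for $t\ge s$. Then $\diam\mathbf y(t)$ is non-increasing and
\[
\sum_{t=s}^\infty\diam\mathbf y(t)\le\kappa_l\diam\mathbf y(s).
\]
\end{lem}
\begin{proof}
We drop the index $l$. Averaging does not enlarge the convex hull, which gives the first claim. Let
\[
P(t)=\sum_{i,j}\|y_i(t)-y_j(t)\|,\qquad r_{ij}(t)=\|y_i(t+1)-y_j(t)\|,\qquad E(t)=\sum_{i,j:\,w_{ij}(t)>0}r_{ij}(t).
\]
The norm is convex and $W(t)$ is doubly stochastic. Expanding $y_k(t+1)$ in the first line below and $y_i(t+1)$ in the second, we get
\begin{align*}
P(t+1)&=\sum_i\sum_{k\ne i}\|y_i(t+1)-y_k(t+1)\|\le\sum_{i,j}\sum_{k\ne i}w_{kj}(t)r_{ij}(t)=\sum_{i,j}(1-w_{ij}(t))r_{ij}(t),\\
\sum_{i,j}r_{ij}(t)&\le\sum_{i,j,k}w_{ik}(t)\|y_k(t)-y_j(t)\|=P(t).
\end{align*}
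Hence
\begin{equation}\label{drop}
\eta E(t)\le\sum_{i,j}w_{ij}(t)r_{ij}(t)\le P(t)-P(t+1).
\end{equation}

Now form the undirected graph on $\mathcal V\times\{t,\dots,t+B\}$ that joins $(j,q)$ to $(i,q+1)$, by an edge of length $r_{ij}(q)$, whenever $w_{ij}(q)>0$. This graph is connected: the positive diagonals link all copies of the same agent, and joint connectivity links different agents. The triangle inequality along a simple path from $(i,t)$ to $(j,t)$ therefore gives
\[
\diam\mathbf y(t)\le E(t)+\dots+E(t+B-1).
\]
Summing over $t\ge s$ and telescoping \eqref{drop}, we obtain $\sum_{t\ge s}\diam\mathbf y(t)\le BP(s)/\eta$. Finally, $P(s)\le n(n-1)\diam\mathbf y(s)$.
\end{proof}

Next is the standard estimate for one mirror step \cite{BT}, with its usual proof.

\begin{lem}\label{lem:md}
Let Assumptions \ref{a1}--\ref{a2} hold. Write $v=v_{l,i}(t)$, $x^+=x_{l,i}(t+1)$, $g=g_{l,i}(t)$, $\alpha=\alpha(t)$, $L=L_{l,1}$, $\sigma=\sigma_l$ and $D=D_{\psi_l}$. For every $z\in\mathcal X_l$,
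\begin{equation}\label{md}
\alpha\langle g,v-z\rangle\le D(z,v)-D(z,x^+)+\frac{\alpha^2L^2}{2\sigma}.
\end{equation}
Moreover, $\|x^+-v\|\le\alpha L/\sigma$.
\end{lem}
\begin{proof}
First-order optimality of $x^+$ and the definition of $D$ give
\[
\alpha\langle g,x^+-z\rangle\le\langle\nabla\psi_l(x^+)-\nabla\psi_l(v),z-x^+\rangle=D(z,v)-D(z,x^+)-D(x^+,v).
\]
By \eqref{breg}, we also have $\alpha\langle g,v-x^+\rangle\le\alpha L\|v-x^+\|\le D(x^+,v)+\alpha^2L^2/(2\sigma)$. Adding the two inequalities proves \eqref{md}. For the last claim, take $z=v$ in \eqref{md} and use \eqref{breg}.
\end{proof}

The algorithm is thus pure averaging with small perturbations, and Lemma \ref{lem:avg} can be applied to each perturbation separately.

\begin{lem}\label{lem:dis}
Let Assumptions \ref{a1}--\ref{a2} hold. For every nonnegative non-increasing sequence $\beta(t)$ and every $T\ge1$,
\[
\sum_{t=1}^T\beta(t)d_l(t)\le\tau_l\Big(\beta(0)d_l(0)+\frac{2L_{l,1}}{\sigma_l}\sum_{s=1}^{T}\beta(s)\alpha(s-1)\Big).
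\]
\end{lem}
\begin{proof}
Let $\mathbf p(0)=\mathbf x_l(0)$, and let $\mathbf p(s)=\mathbf x_l(s)-W_l(s-1)\mathbf x_l(s-1)$ for $s\ge1$. Let $\mathbf y^s(t)$, $t\ge s$, be the pure averaging trajectory with $\mathbf y^s(s)=\mathbf p(s)$. By linearity, $\mathbf x_l(t)=\sum_{s=0}^t\mathbf y^s(t)$, so
\[
\sum_{t=1}^T\beta(t)d_l(t)\le\sum_{s=0}^T\beta(s)\sum_{t=\max\{s,1\}}^T\diam\mathbf y^s(t).
\]
By Lemma \ref{lem:avg}, the inner sum is at most $T\diam\mathbf p(s)$ and at most $\kappa_l\diam\mathbf p(s)$. By Lemma \ref{lem:md}, $\diam\mathbf p(s)\le2L_{l,1}\alpha(s-1)/\sigma_l$ for $s\ge1$.
\end{proof}

For the one-round inequality, let $\mathcal C_l(t)$ be the convex hull of the states $x_{l,i}(t)$, $i\in\mathcal V_l$, and let $\mathcal C(t)=\mathcal C_1(t)\times\mathcal C_2(t)$. Define
\[
V_l(t,z_l)=\frac1{n_l}\sum_{i=1}^{n_l}D_{\psi_l}(z_l,x_{l,i}(t)),\qquad
e_l(t)=\frac{L_{l,1}^2}{2\sigma_l}\alpha(t)+L_{l,1}d_l(t)+2L_{l,2}d_{3-l}(t).
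\]

\begin{lem}\label{lem:round}
Let Assumptions \ref{a1}--\ref{a3} hold. For all $a\in\mathcal C(t)$ and $z\in\mathcal X$,
\begin{align}
U(a_1,a_2)-U(z_1,a_2)&\le\frac{V_1(t,z_1)-V_1(t+1,z_1)}{\alpha(t)}+e_1(t),\label{round1}\\
U(a_1,z_2)-U(a_1,a_2)&\le\frac{V_2(t,z_2)-V_2(t+1,z_2)}{\alpha(t)}+e_2(t).\label{round2}
\end{align}
\end{lem}
\begin{proof}
For each $i\in\mathcal V_1$, both $a$ and $(v_{1,i}(t),u_{2,i}(t))$ lie in $\mathcal C(t)$, whose factors have diameters $d_1(t)$ and $d_2(t)$. Lipschitz continuity and the subgradient inequality therefore give
\[
f_{1,i}(a_1,a_2)-f_{1,i}(z_1,a_2)\le\langle g_{1,i}(t),v_{1,i}(t)-z_1\rangle+L_{1,1}d_1(t)+2L_{1,2}d_2(t).
\]
Apply \eqref{md} and average over $i$. Assumption \ref{a3} and double stochasticity give $\frac1{n_1}\sum_iD_{\psi_1}(z_1,v_{1,i}(t))\le V_1(t,z_1)$, which proves \eqref{round1}. Exchanging the subnetworks replaces $U$ by $-U$ and gives \eqref{round2}.
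\end{proof}

\subsection{Regret Bound}
Fix $i\in\mathcal V_1$ and $T\ge1$, and let $x_1^\circ$ attain the minimum in \eqref{regret}. Set
\[
\Upsilon_1^2=\max_{y\in\mathcal X_1}D_{\psi_1}(x_1^\circ,y),\qquad A_T=\sum_{t=1}^T\alpha(t-1).
\]
The bound of \cite[Theorem 1]{H} is \eqref{old} below. It is written in terms of
\[
\Gamma_l=\Big(1-\frac{\eta}{4n_l^2}\Big)^{-2},\qquad\theta_l=\Big(1-\frac{\eta}{4n_l^2}\Big)^{1/B_l},\qquad\Lambda_l=\max_{j\in\mathcal V_l}\|x_{l,j}(0)\|.
\]

\begin{thm}\label{thm:regret}
Let Assumptions \ref{a1}--\ref{a3} hold. Then Algorithm \ref{alg} satisfies
\begin{equation}\label{new}
R_1^{(i)}(T)\le\frac{\Upsilon_1^2}{\alpha(T)}+\frac{L_{1,1}^2}{2\sigma_1}\sum_{t=1}^T\alpha(t)
+L_{1,1}\tau_1\Big(d_1(0)+\frac{2L_{1,1}}{\sigma_1}A_T\Big)
+2L_{1,2}\tau_2\Big(d_2(0)+\frac{2L_{2,1}}{\sigma_2}A_T\Big).
\end{equation}
In particular,
\begin{align}
R_1^{(i)}(T)&\le\frac{\Upsilon_1^2}{\alpha(T)}+\frac{L_{1,1}^2}{\sigma_1}\sum_{t=1}^T\alpha(t)
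+4\sum_{l=1}^2L_{1,l}\,n_l\Gamma_l\Lambda_l\sum_{t=1}^T\theta_l^{t-1}\notag\\
&\quad+\frac{4L_{1,1}^2}{\sigma_1}\Big(\frac{n_1\Gamma_1}{1-\theta_1}+2\Big)A_T
+\frac{12L_{1,2}L_{2,1}}{\sigma_2}\Big(\frac{n_2\Gamma_2}{1-\theta_2}+2\Big)A_T.\label{old}
\end{align}
\end{thm}
\begin{proof}
Sum \eqref{round1} over $t=1,\dots,T$ with $a=(x_{1,i}(t),u_{2,i}(t))$ and $z_1=x_1^\circ$. Since $0\le V_1(t,x_1^\circ)\le\Upsilon_1^2$ and $\alpha$ is non-increasing, summation by parts as in \cite{Z} gives
\[
R_1^{(i)}(T)-\sum_{t=1}^Te_1(t)\le\frac{V_1(1,x_1^\circ)}{\alpha(1)}+\sum_{t=2}^T\Big(\frac1{\alpha(t)}-\frac1{\alpha(t-1)}\Big)V_1(t,x_1^\circ)\le\frac{\Upsilon_1^2}{\alpha(T)}.
\]
Lemma \ref{lem:dis} with $\beta\equiv1$ now yields \eqref{new}.

It remains to compare constants. For $0\le t-1\le\kappa_l$, Bernoulli's inequality gives $\theta_l^{t-1}\ge(1-\eta/(4n_l^2))^{n_l^2/\eta}\ge3/4$. Hence $\tau_l\le\frac43\sum_{t=1}^T\theta_l^{t-1}$. Since $\Gamma_l\ge1$, and $\tau_l=0$ when $n_l=1$, we have
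\[
\tau_l\le n_l\Gamma_l\sum_{t=1}^T\theta_l^{t-1}\le\frac{n_l\Gamma_l}{1-\theta_l}.
\]
Together with $d_l(0)\le2\Lambda_l$, this bounds each term of \eqref{new} by the corresponding term of \eqref{old}.
\end{proof}

Because $\tau_l\le\kappa_l$ for every $T$, substituting the step-sizes into \eqref{new} gives the no-regret property.

\begin{Col}
Under Assumptions \ref{a1}--\ref{a3}, the choice $\alpha(t)\equiv1/\sqrt T$ gives $R_1^{(i)}(T)\le O(\sqrt T)$. For $\epsilon\in[0,\frac12)$, the choice $\alpha(t)=\max\{t,1\}^{-(\frac12+\epsilon)}$ gives $R_1^{(i)}(T)\le O(T^{\frac12+\epsilon})$.
\end{Col}

\begin{remark}\label{rem:misprint}
Inequality \eqref{old} corrects two misprints in \cite{H}. First, the maximal divergence is named $\Upsilon_l$ in Lemma 6 there, but is used as $\Upsilon_l^2$ in the proof. Second, the factors $L_{1,l}$ in the term containing $\Lambda_l$ are lost between (24) and (26) there. The later statement \cite[Theorem 2]{HLH} has both the square and a Lipschitz factor. The Appendix shows that each correction is necessary.
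\end{remark}

\begin{remark}
The inequality $1-\theta_l\le-\ln\theta_l$ gives $n_l\Gamma_l/(1-\theta_l)\ge4n_l^3B_l/\eta\ge4n_l\kappa_l$, so \eqref{new} saves a factor of order $n_l$. The usual path example shows that the order of $\kappa_l$ in Lemma \ref{lem:avg} is optimal. Let $\Delta$ be the Laplacian of a path on $n\ge2$ nodes and let $\eta\le1/3$. Take $W(t)=I-\eta\Delta$ when $B$ divides $t+1$, and $W(t)=I$ otherwise. If $\mathbf y(0)$ is an eigenvector of $\Delta$ for $\lambda=2-2\cos(\pi/n)\le\pi^2/n^2$, then $\sum_{t\ge0}\diam\mathbf y(t)=\frac{B}{\eta\lambda}\diam\mathbf y(0)$.
\end{remark}

\section{CONVERGENCE ANALYSIS}
The same lemmas, now with $\beta=\alpha$, prove \cite[Theorem 2]{H}. The remaining ingredients are classical: an equilibrium is obtained from averaged play as in \cite{FS}, and summable errors are absorbed into the Lyapunov function as in \cite{RS}.

\begin{assumption}\label{a4}
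The step-sizes satisfy $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$.
\end{assumption}

\begin{thm}\label{thm:conv}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $U$ be strictly convex in $x_1$ and strictly concave in $x_2$. Then the game has a unique NE $x^*$, and Algorithm \ref{alg} satisfies $x_{l,i}(t)\to x_l^*$ for $l=1,2$ and all $i\in\mathcal V_l$.
\end{thm}
\begin{proof}
Let $G(a,z)=U(a_1,z_2)-U(z_1,a_2)$, which is continuous and convex in $a$. A profile $a$ is a NE exactly when $G(a,\cdot)\le0$. Put $V(t,z)=V_1(t,z_1)+V_2(t,z_2)$ and $b(t)=\alpha(t)(e_1(t)+e_2(t))$. Lemma \ref{lem:dis} with $\beta=\alpha$ shows that $\sum_tb(t)<\infty$. Adding \eqref{round1} and \eqref{round2} gives
\begin{equation}\label{gap}
\alpha(t)G(a,z)\le V(t,z)-V(t+1,z)+b(t),\qquad a\in\mathcal C(t),\ z\in\mathcal X.
\end{equation}

Choose points $a(t)\in\mathcal C(t)$, and let $\hat a(T)$ be their average over $0\le t<T$ with weights $\alpha(t)/A_T$. By \eqref{gap} and convexity, $G(\hat a(T),z)\le(V(0,z)+\sum_tb(t))/A_T$, and the right side tends to zero for every $z$. So any limit point $x^*$ of $\hat a(T)$ is a NE. By strictness, $x_1^*$ is the only minimizer of $U(\cdot,x_2^*)$ and $x_2^*$ is the only maximizer of $U(x_1^*,\cdot)$. Thus $G(a,x^*)>0$ for $a\ne x^*$, and there is no other NE.

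Now let
\[
\gamma(t)=\max_{a\in\mathcal C(t)}G(a,x^*)\ge0,\qquad M(t)=V(t,x^*)+\sum_{s\ge t}b(s)\ge0.
\]
By \eqref{gap}, $\alpha(t)\gamma(t)\le M(t)-M(t+1)$. Hence $M$ is non-increasing and $\sum_t\alpha(t)\gamma(t)<\infty$. Since $\sum_t\alpha(t)=\infty$, we have $\gamma(t_k)\to0$ along some sequence $t_k\to\infty$. By compactness, $G(\cdot,x^*)$ is bounded away from zero outside any neighborhood of $x^*$, so $x_{l,i}(t_k)\to x_l^*$ for all $l$ and $i$. Continuity of $D_{\psi_l}$ gives $M(t_k)\to0$, and monotonicity gives $M(t)\to0$. The conclusion follows from \eqref{breg}.
\end{proof}

\section{CONCLUSION}
We proved the regret bound and the convergence theorem of \cite{H} from first principles, with a smaller network constant. Connectivity enters only through Lemma \ref{lem:avg}. There, the decrease of the sum of pairwise distances pays for every edge used, and the edges of any $B$ consecutive rounds bound the diameter.

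\section*{Appendix}
The three examples below justify Remarks \ref{rem:conv} and \ref{rem:misprint}, and are not used in the proofs. In each, $\mathcal X_l=[-1,1]$, $\psi_l(x)=\sigma_lx^2/2$ and $\alpha$ is constant. The update is then a projected gradient step with step-size $\alpha/\sigma_l$.

{\it The positive diagonal}. Take $n_1=2$, $n_2=1$, $f_{1,1}=2x_1$, $f_{1,2}=-3x_1$, $\sigma_l=1$ and $\alpha=T^{-1/2}\le2/3$. Let $W_1(t)$ be the identity when $t\equiv2\pmod 3$, and let it swap the two agents otherwise. Starting from $x_{1,1}(0)=-1$, we get $x_{1,2}(1)=-1+3\alpha$, $x_{1,1}(2)=-1+\alpha$ and $x_{1,1}(3)=-1$, and this repeats. Since $U=-x_1/2$, we have $R_1^{(1)}(T)\ge\lfloor T/3\rfloor$, whereas the right side of \eqref{old} is $O(\sqrt T)$.

{\it The definition of $\Upsilon_1$}. Take $n_1=n_2=1$, $U=x_1$, zero initial states, $\sigma_l=\epsilon^2$ and $\alpha=\epsilon^3$. As $\epsilon\to0$, the regret tends to $T$. If $\Upsilon_1$ itself were the maximal divergence $2\epsilon^2$, the right side of \eqref{old} would tend to zero.

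{\it The Lipschitz factors}. Take $n_1=n_2=2$, $f_{1,i}=-f_{2,i}=\sqrt T\,x_1x_2$, $\sigma_1=1$, $\alpha=1/T$ and $\eta=1/2$. Let $\Sigma_1$ start at $(0,0)$ and always average uniformly. Let $\Sigma_2$ start at $(1,-1)$, with $W_2(t)=I$ for $t\le T$ and uniform averaging afterwards. Let $u_{2,i}=x_{2,i}$ and $u_{1,i}=(x_{1,1}+x_{1,2})/2$. By induction, for $1\le t\le T$ the states of $\Sigma_2$ do not move and $x_{1,1}(t)=-x_{1,2}(t)=-T^{-1/2}$. Hence $R_1^{(1)}(T)=T^{3/2}-T$ for every $\sigma_2$. Choose $\sigma_2$ so large that the last term of \eqref{old} is at most one. Without the factors $L_{1,l}$, the right side of \eqref{old} would then be $O(T)$.

\end{document}
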